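# From Local to Global Optimality for One Player in Concurrent Mean-Payoff and Rabin Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite zero-sum concurrent stochastic games. Bordais, Bouyer and Le Roux showed that both players have positional optimal strategies in a parity game if both have them in the one-state parity games built from each of its states. We prove such transfers for richer payoffs, under an assumption on one player only. Suppose that the maximizer has positional optimal strategies in the one-state limsup priority mean-payoff games built from each state and its rewards. Then she has one in the whole game, whether the payoff is a priority mean-payoff or a finite maximum of liminf priority mean-payoffs. For a single ordinary mean-payoff, it suffices to test absorbing games. For Rabin objectives, it suffices to test one-state parity games.

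## 1 Introduction

In a concurrent game on a finite graph, Players A and B choose actions simultaneously, and their choices determine the law of the next state. Player A maximizes the expected payoff of the infinite play, and Player B minimizes it. A strategy is *positional* if it always uses the same mixed action at a given state.

We study *priority mean-payoffs*, due to Gimbert and Zielonka [10]. States have priorities, and the payoff is the limsup or liminf average of the rewards collected at the highest priority seen infinitely often. Parity objectives and mean-payoffs are special cases. Maxima of such payoffs also express Rabin objectives and disjunctions of mean-payoff and parity requirements.

In turn-based games, Player A has positional optimal strategies for priority mean-payoffs [10] and for Rabin objectives [7]. This fails in concurrent games; for mean-payoff, the Big Match [1] is the classical example. Positive mean-payoff results are known for particular structures, such as additive transitions [8, 6].

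Bordais, Bouyer and Le Roux proposed to test each state separately, in games where it is the only non-trivial state. They did so for determinacy [2], reachability [3], and Büchi and co-Büchi objectives [4]. Their result on parity games [5] is the closest to ours: if *both* players can play optimally and positionally in all these local games, they can do so globally. Its proof alternates between the local positional strategies of the two players. We show the following.

**Theorem 1.** *Player A has a positional optimal strategy in a finite concurrent game in each of these cases.*

1. *The payoff is a priority mean-payoff, and the interaction at every state is maximizable.*
2. *The payoff is a finite maximum of liminf priority mean-payoffs, and the interaction at every state is maximizable for each of the reward functions.*
3. *The objective is a Rabin objective, and the game form at every state is parity-maximizable.*

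An interaction is the transition table of a state together with its rewards. It is *maximizable* if Player A has a positional optimal strategy in every limsup priority mean-payoff game where each outcome either stops the game or returns through a trivial state. *Parity-maximizable* is Player A's half of the hypothesis of [5]. Nothing is assumed about Player B.

Theorems 12–14 give the precise statements. For ordinary mean-payoff, Theorem 12 only needs absorbing games to be tested. Theorem 14, applied to each player of a parity game, gives back the existence statement of [5, Theorem 25] with the same bounds on colors. As conditions on single states, the hypotheses of items 1 and 3 cannot be weakened (Remark 15). The hypothesis of [5] does not suffice for mean-payoff (Proposition 27).

Player B may need memory in these games. This happens in item 1 with a variant of the Big Match (Section 7). In item 2 it happens even when he plays alone. If he chooses between the reward vectors $(0,1)$ and $(1,0)$, rapidly growing blocks make both liminf averages $0$, whereas positional play concedes at least $1/2$. Our proof therefore composes arbitrary history-dependent strategies of Player B.

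Several ingredients are borrowed. Local games and value slices come from [5], and the recursion on priorities follows Zielonka [17]. Potential transformations go back to [11]; see also [6]. Resetting a strategy is a device of [9], and handling mean-payoff constraints in turn appears in [16].

## 2 Preliminaries and game forms

We write $\mathcal D(X)$ for the set of distributions on a finite set $X$.

**Definition 2 (Game form).** A *game form* $\mathcal F$ consists of finite non-empty sets of rows $a$ for Player A, columns $b$ for Player B and outcomes $o\in O$, together with distributions $\varrho(a,b)\in\mathcal D(O)$. It is *trivial* if it has one row and one column. An *interaction* is a pair $(\mathcal F,r)$, where $r(a,b)$ is a real reward.

**Definition 3 (Labels).** A *label* is a pair $(k,t)$ of a *priority* $k\in\mathbb Z\cup\{\infty\}$ and a *weight* $t\in\mathbb R$. Given an infinite sequence over finitely many labels, keep the terms of the highest priority that occurs infinitely often. We denote by $\mathrm{mp}^+$ and $\mathrm{mp}^-$ the limsup and liminf of the running averages of their weights.

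We often use the *shuffle property*: if a sequence is split into finitely many subsequences and each infinite one has $\mathrm{mp}^+\le t$, then so does the whole sequence. Indeed, its top recurring priority is the top one in every subsequence where it recurs. Up to a vanishing error, the running average is thus a convex combination of theirs. The same holds for $\mathrm{mp}^-\ge t$.

**Definition 4 (Secure mixed actions).** A *labeling* of $\mathcal F$ gives labels to some triples $(a,b,o)$. For a mixed row $x$ and a column $b$, let $\mu_{x,b}$ be the law of the resulting triple. We call $x$ *secure* if the following holds for every $b$. If some labeled triple has positive probability, and $k$ is the highest priority of such a triple, then
$$\sum_{e\text{ of priority }k}\mu_{x,b}(e)\,\mathrm{weight}(e)\ \ge\ 0 .$$

A sequence of triples is *typical* for $x$ if it contains only triples of positive probability and, for each column $b$ used infinitely often, the empirical distribution at the uses of $b$ tends to $\mu_{x,b}$. When Player A repeats $x$, the sequence is almost surely typical whatever Player B does, by the law of large numbers.

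**Lemma 5.** *If $x$ is secure, every typical sequence with infinitely many labels has $\mathrm{mp}^-\ge0$.*

*Proof.* Let $k$ be the top recurring priority. A column used infinitely often gives probability $0$ to higher priorities. If it gives probability $p>0$ to priority $k$, its first $n$ uses produce $n(p+o(1))$ labels of priority $k$. Their total weight is $n(s+o(1))$ with $s\ge0$. The other columns produce finitely many such labels. Now sum over the columns. ∎

## 3 Concurrent games

An *arena* is a finite set $Q$ of states, with a game form $\mathsf F(q)$ on the outcome set $Q$ for each $q\in Q$. A *step* $(q,a,b,q')$ has *source* $q$ and *target* $q'$. A *play* is an infinite sequence of consecutive steps. Strategies map histories, including past actions, to mixed actions.

A *payoff* is a bounded Borel function of the play that is unchanged when the first step is deleted. Every such game has a value $\chi(q)$ from each state $q$ [13, 12]. A strategy of Player A *guarantees* $t$ if it yields expected payoff at least $t$ against every reply, and dually for Player B. It is *optimal* if it guarantees $\chi(q)$ from each $q$.

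**Definition 6 (Priority mean-payoffs).** For priorities $\pi:Q\to\mathbb N$ and rewards $r(q,a,b)\in\mathbb R$, the payoff $f^\pm_{\pi,r}$ is $\mathrm{mp}^\pm$ of the sequence $(\pi(q_n),r(q_n,a_n,b_n))_n$. We write $r^q$ for $r(q,\cdot,\cdot)$.

A constant $\pi$ gives mean-payoff. Reward $1$ at even priorities and $0$ at odd ones gives the parity objective with coloring $\pi$.

In [5], strategies see only the states. For parity objectives, such a strategy guarantees as much against a better-informed opponent, as one sees by averaging that opponent's behavior given the state history. So the values of [5] agree with ours.

Let $U\subseteq Q$ and let $g$ be a payoff. Declare some steps from $U$ to be *exits*, including all those that leave $U$, and give each exit a real value. The *stopped game* pays the value of the first exit, or $g$ if there is none. In the *repeated game*, play resumes after each exit from a fixed state of $U$.

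**Lemma 7 (Proof in Appendix A).** *Suppose that Player B can guarantee $t$ in the stopped game from every state of $U$, and let $\varepsilon>0$. Then he has a strategy in the repeated game under which, almost surely, one of the following holds:*

- *there are finitely many exits, and the play after the last one has $g\le t+\varepsilon$;*
- *there are infinitely many exits, and the limsup of their average value is at most $t$.*

*The dual statement holds for Player A.*

## 4 Local environments

**Definition 8 (Maximizable interactions).** An *environment of size $n$* for $(\mathcal F,r)$ maps each outcome to a pair $(k,t)\in(\{0,\dots,n\}\cup\{\infty\})\times\mathbb R$. It defines a *local game* with payoff $f^+$, as follows.

- The central state has priority $0$ and interaction $(\mathcal F,r)$.
- An outcome with $k<\infty$ leads to a trivial state of priority $k$ and reward $t$, and then back to the center.
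- An outcome with $k=\infty$ leads to a *stopping state* of value $t$, that is, a trivial absorbing state with reward $t$.

The interaction is *maximizable up to $n$* if Player A has a positional optimal strategy in all these games. It is *maximizable* if this holds for every $n$.

For $n=0$ the local games are absorbing games, with each round spread over two steps.

**Definition 9 (Parity-maximizable game forms).** A *local parity game* is built in the same way, with a parity objective. Its center has a color $c$, its returning states have colors in $\{c,\dots,e\}$, and its stopping values lie in $[0,1]$. Its size is $\mathrm{Even}(e)-c$, where $\mathrm{Even}(e)$ is the least even integer that is at least $e$. A game form is *parity-maximizable up to $n$* if Player A has a positional optimal strategy in all its local parity games of size at most $n$. It is *parity-maximizable* if this holds for every $n$.

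These games are among those tested in [5, Definition 19]. Hence a form that is positionally maximizable up to $n$ for Player A in that sense is parity-maximizable up to $n$.

For a threshold $u$, the *$u$-labeling* of a local game labels every triple $(a,b,o)$. If $o$ is mapped to $(k,t)$, the label is
$$(k,\ t-u)\quad\text{if }k>0,\qquad\qquad(0,\ r(a,b)+t-2u)\quad\text{if }k=0 .$$
On a play that never stops, $f^+-u$ equals either $\mathrm{mp}^+$ of the labels or half of it.

For a local parity game we take $u\in(0,1]$. A stopping value $t$ gives the label $(\infty,t-u)$, and a color $k$ gives the label $(k,(-1)^k)$.

**Lemma 10.** *Repeating $x$ guarantees $u$ in a local game of either kind if and only if $x$ is secure for the $u$-labeling.*

*Proof.* Let Player B repeat a column $b$. If the game can stop, the payoff is the conditional expectation of the stopping value. Otherwise it is given by the law of large numbers. In both cases it is at least $u$ exactly when the inequality of Definition 4 holds for $b$.

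Conversely, let $x$ be secure. In each round, the conditional expectation of $(\text{stopping value}-u)\mathbf 1_{\text{stop}}$ is non-negative. Almost every play that never stops has payoff at least $u$, by Lemma 5. Adding these contributions proves the claim. ∎

Call a labeling of all triples *decided* if one of the following holds:

- some $x$ is secure;
- for some $\delta>0$, Player B can enforce $\mathrm{mp}^+\le-\delta$ almost surely in the infinite repetition of the game form.

In this repetition, priority $\infty$ does not stop the game.

**Lemma 11.** *If Player A has a positional optimal strategy in a local game of either kind, then its $u$-labelings are decided.*

*Proof.* If the value is at least $u$, use Lemma 10. Otherwise Player B can guarantee some $t<u$. Apply Lemma 7 with $t+\varepsilon<u$, taking as exits the steps into stopping states and resuming at the center.

With infinitely many exits, $\mathrm{mp}^+\le t-u$. With finitely many, the payoff is at most $t+\varepsilon$. This gives $\mathrm{mp}^+\le t+\varepsilon-u$, or $\mathrm{mp}^+=-1$ in the parity case. ∎

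## 5 The main theorems

The *$u$-slice* of a game is $Q_u=\{q:\chi(q)=u\}$.

**Theorem 12.** *Consider a game with payoff $f^+_{\pi,r}$ and value $\chi$, and let $d_u=\max\pi[Q_u]$. Assume that each $(\mathsf F(q),r^q)$ is maximizable up to $d_{\chi(q)}-\pi(q)$. Then Player A has a positional strategy that guarantees $\chi$ even for the payoff $f^-_{\pi,r}$. It is therefore optimal for both payoffs.*

**Theorem 13.** *Consider a game with payoff $f=\max_{1\le j\le m}f^-_{\pi_j,r_j}$. Assume that each $(\mathsf F(q),r_j^q)$ is maximizable. Then Player A has a positional optimal strategy.*

For the third statement, take colorings $\pi_1,\dots,\pi_m$ with values at least $1$, adding $2$ to all colors if needed. For $\emptyset\ne S\subseteq Q$, put
$$L(S)=1+\sum_{j=1}^m\big(\max\pi_j[S]-1\big).$$

**Theorem 14.** *Consider a game whose objective is the union of the parity objectives given by $\pi_1,\dots,\pi_m$. Assume that each $\mathsf F(q)$ is parity-maximizable up to $\mathrm{Even}(L(Q_{\chi(q)}))-L(\{q\})$. Then Player A has a positional optimal strategy.*

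For $m=1$, this is the bound for Player A in [5, Theorem 25]. A Rabin pair is a parity objective with colors $1,2,3$, so size $2m+1$ suffices for $m$ pairs.

**Remark 15.** If an interaction is not maximizable up to $n$, some local game has no positional optimal strategy for Player A. That game uses only this interaction, trivial states and priorities $0,\dots,n$. Hence, among classes containing the trivial interactions, the maximizable ones form the largest class that ensures such strategies for all payoffs $f^+_{\pi,r}$.

The same holds for maximizability up to $0$ and limsup mean-payoff, and for parity-maximizability and Rabin objectives. We claim no converse to Theorem 13, and we do not treat maxima of limsup payoffs.

## 6 The proof

We fix a real threshold $u$, which will be the value of a slice.

### 6.1 Big picture

We label more and more steps of the slice, starting with the most important ones. Player A must handle labeled steps state by state, using secure mixed actions. Once all steps are labeled, Lemma 11 applies.

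At each level of the recursion we prove an alternative: either Player A wins everywhere positionally, or Player B wins with a margin on some set of states. At the top level, the second case would push a value of the slice below $u$.

Subsection 6.3 removes one priority by adding a real potential to the rewards. The main difficulty is to keep this potential bounded, and we do so by induction on the number of states. Subsection 6.4 deals with a maximum of payoffs.

### 6.2 Contexts

**Definition 16 (Context).** A *context* $\Gamma$ is a non-empty set $U\subseteq Q$ with a labeling of $\mathsf F(q)$ for each $q\in U$. Labeled steps are *frozen*. The others are *live*, and must have their target in $U$.

A *run* is any infinite sequence of steps with sources in $U$. It is *calm* if all but finitely many of its steps are live and are followed by a step starting at their target.

A calm run has a suffix that is a play, so payoffs are defined on it. When Player B plays in a context, his opponent freely selects a state of $U$ at each stage. The two then play the game form of that state.

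**Definition 17 (Winning a context).** Let $g$ be a payoff. Player A *wins* $(\Gamma,g)$ if there are secure mixed actions $(x_q)_{q\in U}$ such that $g\ge u$ on every calm run that is typical at each state.

Player B *wins* $(\Gamma,g)$ *with margin* $\delta>0$ if he has a strategy that almost surely ensures the following against every opponent:

- **(B1)** if infinitely many steps are frozen, their labels have $\mathrm{mp}^+\le-\delta$;
- **(B2)** if the run is calm, then $g\le u-\delta$.

The next lemma lets Player B interleave strategies. We use it without further mention.

**Lemma 18 (Proof in Appendix A).** *Let $\tau$ win $(\Gamma,g)$. Suppose that, in a larger run, Player B hands some stages at states of $\Gamma$ to $\tau$, which sees only those stages. The decision to do so may depend on the past and on the selected state. Then, almost surely, these stages are finitely many or form a run satisfying (B1) and (B2).*

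For $\emptyset\ne D\subseteq U$ and a label $\gamma$, let $\Gamma[D,\gamma]$ be the restriction of $\Gamma$ to $D$ in which the live steps leaving $D$ receive the label $\gamma$.

**Definition 19 (Good labels, solved contexts).** A label $\gamma$ of priority $k$ is *good* for $\Gamma$ if all labels of $\Gamma$ have priority at least $k$, and either

- $\gamma=(k,0)$, or
- $\gamma=(k,1)$ and all labels of $\Gamma$ of priority $k$ equal $\gamma$.

Let $g^-\le g^+$ be payoffs. We call $\Gamma$ *solved for $(g^-,g^+)$ with respect to $\gamma$* if Player A wins $(\Gamma,g^-)$, or Player B wins $(\Gamma[D,\gamma],g^+)$ for some $D$.

The base case of all our inductions is immediate. *A context with no live steps is solved if its labelings are decided.* Indeed, either each state has a secure mixed action, or Player B wins on a single state.

**Lemma 20.** *Let $\gamma$ be good for $\Gamma$, and let $g^-\le g^+$.*

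1. *Let $\Gamma'$ arise by giving the label $\gamma$ to some live steps. Then $\Gamma$ and $\Gamma'$ have the same secure mixed actions. If Player B wins $(\Gamma',g^+)$, he wins $(\Gamma,g^+)$.*
2. *If Player A wins $(\Gamma,g^-)$, then Player B wins no $(\Gamma[D,\gamma],g^+)$.*
3. *If Player B wins $(\Gamma[D_i,\gamma],g^+)$ for disjoint $D_1,D_2$, he wins $(\Gamma[D_1\cup D_2,\gamma],g^+)$.*

*Proof.* (1) The new labels either add zero to a sum of Definition 4, or enter a sum with only positive weights. So security is unchanged.

Take a run satisfying (B1) in $\Gamma'$, with infinitely many frozen steps. If its top recurring priority exceeds that of $\gamma$, the new labels are irrelevant. Otherwise $\gamma$ must have weight $0$. Then infinitely many labels of that priority come from $\Gamma$, and deleting zeros only lowers a negative average. Thus (B1) holds in $\Gamma$. It also follows that a run satisfying (B1) in $\Gamma'$ and calm in $\Gamma$ is calm in $\Gamma'$, which gives (B2).

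(2) By (1), Player A's mixed actions also win $(\Gamma[D,\gamma],g^-)$. Use them against Player B, selecting the target after each live step. Almost surely the run is typical. If it has infinitely many frozen steps, Lemma 5 and the shuffle property give $\mathrm{mp}^-\ge0$. Otherwise it is calm and $g^+\ge u$. So (B1) or (B2) fails.

(3) Give the label $\gamma$ also to the live steps between $D_1$ and $D_2$, and let Player B use his $i$-th strategy on $D_i$. The shuffle property gives (B1). A calm run eventually stays in one $D_i$, which gives (B2). Conclude by (1). ∎

Given a game with value $\chi$, let $\Gamma^u$ be the context on $Q_u$ whose frozen steps are those with target $q'\notin Q_u$, labeled $(\infty,\chi(q')-u)$.

**Lemma 21.** *Let $g^-\le g^+$, and let $\chi$ be the value for $g^+$. Suppose that, for each value $u$, the context $\Gamma^u$ is solved for $(g^-,g^+)$ with respect to $(\infty,0)$, at threshold $u$. Then a positional strategy of Player A guarantees $\chi$ for $g^-$.*

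*Proof.* Suppose that Player B wins $(\Gamma^u[D,(\infty,0)],g^+)$ with margin $\delta$, and let $0<2\varepsilon<\delta$. Take as exits the steps leaving $D$, with value $\chi(q')$.

An $\varepsilon$-optimal strategy of Player A guarantees $u-\varepsilon$ in the stopped game. Otherwise Player B could beat it in the whole game, by switching to nearly optimal play at the exit. By Lemma 7, she can ensure almost surely that either the run is calm with $g^+\ge u-2\varepsilon$, or its labels have $\mathrm{mp}^-\ge-\varepsilon$. This contradicts the margin $\delta$.

Hence Player A wins every $(\Gamma^u,g^-)$. Combine her mixed actions into one positional strategy. By security, $\chi(q_n)$ is a submartingale. It takes finitely many values, so almost surely it is eventually equal to some $u$. A suffix of the play is then a typical calm run of $\Gamma^u$. Therefore $g^-\ge\lim_n\chi(q_n)$ almost surely, and $\mathbb E[g^-]\ge\chi(q_0)$. ∎

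### 6.3 Removing a priority with a potential

Fix a context $\Gamma$ on $U$, a good label $\gamma$, and an integer $\ell$ below the priority of $\gamma$. Fix also a set $T\subseteq Q$, rewards $r$, and payoffs $g^-\le g^+$ such that:

> $(*)$ On calm runs of $\Gamma$ that visit $T$ infinitely often, $g^-$ and $g^+$ are the liminf and limsup of the average of $r$ over the steps with source in $T$.

In this subsection, Player A always plays for $g^-$ and Player B for $g^+$.

For a step $e=(q,a,b,q')$, put $w(e)=r(q,a,b)-u$ if $q\in T$, and $w(e)=0$ otherwise. A *potential* is a map $h:U\to\mathbb R$. The context $\Gamma_h$ arises by freezing each live step with $q\in T$ or $h(q')\ne h(q)$, with the label
$$\big(\ell,\ w(e)+h(q')-h(q)\big).\tag{1}$$
The label $(\ell,0)$ is good for $\Gamma_h$. We abbreviate $\Gamma_h[D,(\ell,0)]$ to $\Gamma_h[D]$. All its labels of priority $\ell$ are still given by (1).

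**Lemma 22.** *A player who wins $\Gamma_h$ wins $\Gamma$.*

*Proof.* The new labels have lower priority than the old ones, so security and (B1) carry over. It remains to consider runs that are calm in $\Gamma$ and have infinitely many labels of priority $\ell$.

Among the first $n$ steps, let $N_n$ count these labels, let $N'_n$ count the visits to $T$, and let $W_n$ be the sum of $w$. On a calm run, sums of potential differences stay bounded.

For Player B, (B1) gives $W_n\le(-\delta+o(1))N_n$. So $T$ is visited infinitely often. Since $N_n\ge N'_n-O(1)$, we get $g^+\le u-\delta$.

For Player A, let the run be typical and fix $\eta>0$. Choose $\theta>0$ such that $2\theta|h(q)|<1$ and $2\theta|h(q)w(e)|<\eta$ for all $q$ and $e$. On live steps of $\Gamma$, write $\Delta=h(q')-h(q)$ and put
$$\begin{aligned}\varphi(e)&=w(e)+\eta\mathbf 1_T(q)+(h+\theta h^2)(q')-(h+\theta h^2)(q)\\&=(1+2\theta h(q))\,(w(e)+\Delta)+\big[\eta\mathbf 1_T(q)-2\theta h(q)w(e)+\theta\Delta^2\big].\end{aligned}$$
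The bracket is positive on steps of priority $\ell$, and $\varphi$ vanishes on live steps of $\Gamma_h$.

A pair $(q,b)$ used infinitely often gives probability $0$ to the frozen steps of $\Gamma$. By security it has $\mathbb E[w+\Delta]\ge0$. Hence $\mathbb E[\varphi]>0$ whenever it can produce priority $\ell$. By typicality the sums of $\varphi$ tend to $+\infty$, and so $W_n+\eta N'_n\to+\infty$. Thus $T$ is visited infinitely often and $g^-\ge u-\eta$. Finally, $\eta$ was arbitrary. ∎

**Lemma 23.** *Let Player B win $\Gamma_h[D]$ with margin $\delta$. Let $h'$ be a potential, $\emptyset\ne D'\subseteq D$ and $\kappa\in\mathbb R$, with*
$$h'-h=\kappa\ \text{ on }D',\qquad h'-h<\kappa\ \text{ on }D\setminus D',\qquad h'-h<\kappa+\delta\ \text{ on }U\setminus D .$$
*Then Player B wins $\Gamma_{h'}[D']$.*

*Proof.* He keeps his strategy. Compare the two labelings on steps from $D'$.

- Labels of priority above $\ell$ are unchanged.
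- A step of priority $\ell$ in $\Gamma_h[D]$ keeps that priority. Its weight changes by $(h'-h)(q')-\kappa$, which is at most a constant $\delta'<\delta$.
- A newly frozen step has $w=0$, $h(q')=h(q)$ and $q'\in D\setminus D'$. Its weight $(h'-h)(q')-\kappa$ is negative.

The shuffle property gives (B1) with a positive margin. Every calm run of $\Gamma_{h'}[D']$ is calm in $\Gamma_h[D]$, which gives (B2). ∎

**Proposition 24.** *Suppose that $(\Gamma[V,\gamma])_h$ is solved with respect to $(\ell,0)$, for all non-empty $V\subseteq U$ and all $h:V\to\mathbb R$. Then $\Gamma$ is solved with respect to $\gamma$.*

*Proof.* Assume that Player B wins no $\Gamma[D,\gamma]$. By Lemma 22, it suffices to find $h$ such that Player A wins $\Gamma_h$. We prove that such an $h$ exists by induction on $|U|$; each $\Gamma[V,\gamma]$ inherits all the assumptions. Suppose that there is none.

*Step 1. For each $z\in U$ there is a potential $h^z\le0$ with $h^z(z)=0$ such that, if $V=U\setminus\{z\}$ is non-empty, Player A wins $\Gamma_{h^z}[V]$.*

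Let $V\neq\emptyset$. By induction she wins some $(\Gamma[V,\gamma])_h$, with mixed actions $x$. Put $h^z=h-K$ on $V$, for a large $K$. The contexts $\Gamma_{h^z}[V]$ and $(\Gamma[V,\gamma])_h$ have the same frozen steps. They differ only on the live steps of $\Gamma$ with target $z$, which now carry $(\ell,w(e)+K-h(q))$ instead of $\gamma$.

So only security needs checking. Fix a pair $(q,b)$.

- If it can produce a frozen step of $\Gamma$, only the labels of $\Gamma$ matter. Their inequality holds because removing the good label does not affect it, as in Lemma 20(1).
- Otherwise, if it can produce the target $z$, its inequality holds for large $K$.
- In the remaining case nothing has changed.

*Step 2. A bounded set of potentials.* For $h\le0$, let $N(h)=\{q:h(q)<0\}$. Let $\mathcal H$ be the set of $h\le0$ such that $N(h)$ is empty or Player B wins $\Gamma_h[N(h)]$. It contains $0$.

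Let $h\in\mathcal H$. If $N(h)=U$, Player B would win $\Gamma$ by Lemma 22. So $h(z)=0$ for some $z$. We claim that $h\ge h^z$.

Otherwise $\kappa=\max(h^z-h)$ is positive. The set $M$ where this maximum is attained lies in $N(h)\subseteq U\setminus\{z\}$, since $h^z\le0$. By Lemma 23, Player B wins $\Gamma_{h^z}[M]$. This contradicts Step 1 and Lemma 20(2). Hence $\mathcal H$ is bounded.

*Step 3. Descent.* Choose $h_n\in\mathcal H$ such that $\sum_qh_n(q)$ tends to its infimum over $\mathcal H$ and $h_n$ converges to some $h^*$. Player A does not win $\Gamma_{h^*}$, which is solved. So Player B wins some $\Gamma_{h^*}[D]$, with a margin $\delta$.

Take $n$ with $\|h_n-h^*\|_\infty<\delta/4$, and define
$$h'=h^*-\delta/2\ \text{ on }D,\qquad h'=h_n\ \text{ on }U\setminus D .$$
Then $h'<h_n-\delta/4$ on $D$. We apply Lemma 23 twice.

- From $h^*$, with $\kappa=-\delta/2$, it shows that Player B wins $\Gamma_{h'}[D]$.
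- From $h_n$, with $\kappa=0$, it shows that he wins $\Gamma_{h'}[N(h_n)\setminus D]$ if this set is non-empty.

Since $N(h')=N(h_n)\cup D$, Lemma 20(3) gives $h'\in\mathcal H$. But $\sum h'\le\sum h_n-\delta/4$, which is impossible for large $n$. ∎

### 6.4 Taking a maximum

Let $f=\max_jf^-_{\pi_j,r_j}$. Fix $\Gamma$, $\gamma$ and $\ell$ as before, and put $\nu=(\ell,-1)$. Let $S$ be the set of sources of live steps, assumed non-empty. Let $T_j$ be the set of states of $S$ where $\pi_j$ is largest.

On plays that visit $T_j$ infinitely often, let $g_j^-$ and $g_j^+$ be the liminf and limsup averages of $r_j$ over the steps from $T_j$. On other plays, let $g_j^\pm=f$. Calm runs eventually stay in $S$, so they satisfy $g_j^-\le f$.

For each $j$ we choose a context $\Lambda_j$. We may always take $\Lambda_j=\Gamma$. If $r_j=0<u$ on $T_j$, we may instead give the label $\nu$ to all live steps from $T_j$.

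**Proposition 25.** *Assume that*

1. *$\Gamma[V,\gamma]$ is solved for $(f,f)$ with respect to $\gamma$, whenever $\emptyset\ne V\subsetneq U$;*
2. *$\Lambda_j[Z,\nu]$ is solved for $(g_j^-,g_j^+)$ with respect to $(\ell-1,1)$, for all $j$ and all non-empty $Z\subseteq U$.*

*Then $\Gamma$ is solved for $(f,f)$ with respect to $\gamma$.*

*Proof.* *Case 1: Player A wins some $(\Lambda_j[Z,\nu],g_j^-)$.* If $Z\ne U$, we may assume by hypothesis 1 that she also wins $(\Gamma[U\setminus Z,\gamma],f)$. Together, her two families of mixed actions are secure in $\Gamma$.

Consider a typical calm run. Pairs $(q,b)$ used infinitely often give probability $0$ to the frozen steps of $\Gamma$. If $q\in Z$, security forces them to give probability $0$ to the label $\nu$ as well. So a suffix of the run is a typical calm run of $\Lambda_j[Z,\nu]$ or of $\Gamma[U\setminus Z,\gamma]$. In both cases $f\ge u$, and Player A wins $(\Gamma,f)$.

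*Case 2: she wins none of them.* We first show that Player B wins $(\Gamma,g_j^+)$ for each $j$.

Start with $Z_1=U$. While $Z_i\ne\emptyset$, hypothesis 2 gives a set $D_i\subseteq Z_i$ and a strategy $\tau_i$ winning
$$\big(\Lambda_j[Z_i,\nu][D_i,(\ell-1,1)],\ g_j^+\big).$$
Put $Z_{i+1}=Z_i\setminus D_i$. The sets $D_i$ partition $U$, and Player B uses $\tau_i$ on $D_i$. The labels of $\Gamma$ have priority above $\ell$, so the shuffle property gives (B1).

Consider a calm run of $\Gamma$. If it is not calm in $\Lambda_j$, it visits $T_j$ infinitely often and $g_j^+=0<u$. Otherwise let $i$ be least such that $D_i$ is visited infinitely often. The run eventually stays in $Z_i$, so $\tau_i$ sees finitely many labels of priority at least $\ell$. By (B1), it then sees $(\ell-1,1)$ finitely often. Hence the run eventually stays in $D_i$, and (B2) for $\tau_i$ bounds $g_j^+$.

We now have strategies $\sigma_1,\dots,\sigma_m$ winning $(\Gamma,g_j^+)$ with a common margin $\delta$. Player B uses them in cyclic phases, resuming each strategy where it was interrupted. A phase of $\sigma_j$ ends just after a step from $T_j$ at which the average of $r_j$, over all steps from $T_j$ so far, is at most $u-\delta/2$. Again the shuffle property gives (B1).

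On a calm run there are two possibilities.

- A phase of some $\sigma_j$ lasts forever. Then $g_j^+\le u-\delta$. The set $T_j$ is visited finitely often, since otherwise the phase would end. So $f=g_j^+\le u-\delta$.
- Every phase ends. Then every $T_j$ is visited infinitely often, and $f^-_{\pi_j,r_j}=g_j^-\le u-\delta/2$ for all $j$.

Thus Player B wins $(\Gamma,f)$. ∎

### 6.5 Proofs of the main theorems

By Lemma 21, it suffices in each case to show that $\Gamma^u$ is solved with respect to $(\infty,0)$.

Call a context *admissible* if each of its states $q$ has one of two types.

- **Type I.** Whether a step from $q$ is frozen, and its label, depend only on its target.
- **Type II.** All steps from $q$ are frozen, and there are an integer $c$ and one of the game's reward functions $r$ with the following property. For each target, the steps to it either share one label of priority above $c$, or carry the labels $(c,\ r(q,a,b)-u+t)$ for one real $t$.

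Suppose that such a state has no live step. Up to a shift of priorities, its labeling is the $u$-labeling of a local game of $(\mathsf F(q),r^q)$. The center corresponds to priority $c$ for Type II, and to any priority below all the labels for Type I.

The context $\Gamma^u$ is admissible. Restrictions and the operation $\Gamma\mapsto\Gamma_h$ preserve admissibility.

**Proof of Theorem 12.** Let $d=d_u$ and $-1\le\ell\le d$. Call an admissible context on a subset of $Q_u$ *$\ell$-admissible* if:

- its live steps start at states with $\pi\le\ell$;
- its finite priorities lie in $\{\ell+1,\dots,d\}$;
- each state $q$ has Type I with all priorities above $\pi(q)$, or Type II with $c=\pi(q)$.

Put $\gamma_d=(\infty,0)$, and $\gamma_\ell=(\ell+1,0)$ for $\ell<d$. We show by induction on $\ell$ that $\ell$-admissible contexts are solved for $(f^-_{\pi,r},f^+_{\pi,r})$ with respect to $\gamma_\ell$.

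For $\ell=-1$ no step is live. The labeling at $q$ comes from a local game of size $d-\pi(q)$, so it is decided by Lemma 11.

For $\ell\ge0$, take $T=\pi^{-1}(\ell)$. Then $(*)$ holds. Every $(\Gamma[V,\gamma_\ell])_h$ is $(\ell-1)$-admissible, and $\gamma_{\ell-1}=(\ell,0)$. So Proposition 24 applies.

Finally, $\Gamma^u$ is $d$-admissible. ∎

**Proof of Theorem 13.** We show that every admissible context is solved for $(f,f)$ with respect to every good label $\gamma$. We use induction on $|S|+|U|$, where $S$ is the set of sources of live steps. If $S=\emptyset$, Lemma 11 applies.

Otherwise choose $\ell$ below the priority of $\gamma$, and use Proposition 25 with $\Lambda_j=\Gamma$. Its first hypothesis holds by induction.

For the second, apply Proposition 24 to $\Gamma[Z,\nu]$. Use the good label $(\ell-1,1)$, the new priority $\ell-2$, the set $T_j$, the rewards $r_j$ and the payoffs $g_j^\pm$. The contexts in its hypothesis are admissible and have no live step from $T_j$. By induction they are solved for $(f,f)$. On their calm runs $g_j^\pm=f$, so they are solved for $(g_j^-,g_j^+)$. ∎

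**Proof of Theorem 14.** Let $f$ be the indicator of the objective, written as a maximum of parity payoffs. For $u=0$, any mixed actions win $(\Gamma^u,f)$. So let $u\in(0,1]$ and $e=L(Q_u)$.

Call a context on a subset of $Q_u$ *plain* if all its states have Type I, and each label at a state $q$ is either

- $(\infty,t)$ with $u+t\in[0,1]$, or
- $(k,(-1)^k)$ with $L(\{q\})\le k\le e$.

Let $\Gamma$ be plain, and let $S$ be the set of sources of its live steps. Let $\gamma$ be a good label, equal to $(\infty,0)$ or to $(k,1)$ with $k\le e$ even. If $S\ne\emptyset$, assume that its priority is at least $L(S)$. We show by induction on $|S|+|U|$ that $\Gamma$ is solved for $(f,f)$ with respect to $\gamma$. This covers $\Gamma^u$.

Note that $L$ is monotone, and that $L(S')<L(S)$ for every non-empty $S'\subseteq S\setminus T_j$. This ensures that the smaller contexts below meet the same conditions.

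*Suppose that $S=\emptyset$.* The labeling at $q$ comes from a local parity game with colors in $\{L(\{q\}),\dots,e\}$. It is decided by Lemma 11.

*Suppose that $\pi_j$ is even on $T_j$ for some $j$.* Give the label $\gamma$ to the live steps from $T_j$. The resulting context $\Gamma'$ is solved by induction. If Player A wins $\Gamma'$, she wins $\Gamma$: security is unchanged, and a calm run visiting $T_j$ infinitely often has $f=1$. If Player B wins $\Gamma'[D,\gamma]$, he wins $\Gamma[D,\gamma]$ by Lemma 20(1).

*Suppose that $\pi_j$ is odd on $T_j$ for all $j$.* Then $\ell=L(S)$ is odd, hence below the priority of $\gamma$. Apply Proposition 25, giving the label $\nu$ in $\Lambda_j$ to the live steps from $T_j$. Both hypotheses hold by induction, since $g_j^\pm=f$ on the calm runs of $\Lambda_j[Z,\nu]$. ∎

## 7 Maximizable interactions

### 7.1 Examples

A deterministic game form is *determined* [2] if, for every set of outcomes, some row stays inside the set or some column avoids it.

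**Proposition 26.** *An interaction $(\mathcal F,r)$ is maximizable in each of these cases:*

1. *its transitions are additive, that is, $\varrho(a,b)=\alpha_a+\beta_b$ for non-negative vectors $\alpha_a,\beta_b$;*
2. *the support of $\varrho(a,b)$ does not depend on $(a,b)$;*
3. *$\mathcal F$ is determined and $r$ is constant.*

*It is maximizable up to $0$ if the support of $\varrho(a,b)$ depends only on $b$.*

*Proof.* Fix a local game of size $n$ and value $u$, with its $u$-labeling. By Lemma 10 we need a secure $x$.

Call a mixed column *strict* if, against each row, the sum corresponding to Definition 4 is negative. By the argument of Lemma 10 with the players exchanged, a strict mixed column would guarantee some $u-\delta<u$. So it is enough to find a secure mixed row or a strict mixed column.

(1) Read $\infty$ as $n+1$. Let $k(a)$ be the highest priority in the support of $\alpha_a$, or $0$ if $\alpha_a=0$. If $k(a)>0$, let $s(a)$ be the $\alpha_a$-weighted sum of the weights of that priority, and put $\hat s(a)=M^{k(a)}(s(a)+\eta)$. Otherwise put $\hat s(a)=0$. Do the same for columns.

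If $k(a)$ and $k(b)$ are not both $0$, the top-priority sum at $(a,b)$ is $s(a)$, $s(b)$ or $s(a)+s(b)$. Choose $\eta>0$ small, then $M$ large. For all these pairs, $\hat s(a)+\hat s(b)$ is then non-zero, and is positive exactly when that sum is non-negative.

Let $a^*$ maximize $\hat s$ among rows, and let $b^*$ minimize it among columns. If $\hat s(a^*)+\hat s(b^*)$ is positive, $a^*$ is secure. If it is negative, $b^*$ is strict. If it is zero, then $k(a^*)=k(b^*)=0$, all rows with $k>0$ have $s<0$, and all columns with $k>0$ have $s\ge0$. In that case, apply the minimax theorem to the expected weights on the rows and columns with $k=0$.

(2) All pairs $(a,b)$ have the same top priority, so the minimax theorem applies directly.

(3) Weights depend only on outcomes. So some row has only non-negative weights, or some column has only negative ones.

For the last claim, let $n=0$. The value of a finite mean-payoff game is the limit of its normalized discounted values [14], and discounted games have positional optimal strategies [15]. Let $x$ be a limit of such strategies of Player A as the discount rate vanishes. For each column, the stopping probability is either zero for all rows or bounded away from zero. Hence the discounted payoffs against that column converge to the undiscounted payoff of $x$ against it. This payoff is therefore at least $u$, and $x$ is secure. ∎

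The last case includes the Big Match with Player B as the absorbing player, once its absorbing outcomes are written as lotteries with a common support. There Player B has no positional optimal strategy [1].

By Theorem 12, all four kinds of states can be mixed freely in a mean-payoff game, and Player A keeps a positional optimal strategy. The first three kinds can be mixed for all the payoffs of Theorem 1. This extends the zero-sum existence result for games in which every state has additive transitions [8, 6].

### 7.2 The parity condition does not suffice for mean-payoff

**Proposition 27.** *There is a game form that is positionally optimizable in the sense of [5] and that, with $r=0$, is not maximizable up to $0$.*

*Proof.* On the outcomes $X,Y,Z$, take
$$\mathcal F=\begin{pmatrix}\tfrac14Y+\tfrac34Z&\tfrac34Y+\tfrac14Z\\[3pt]\tfrac13(X+Y+Z)&\tfrac14Y+\tfrac34Z\end{pmatrix}.$$
Consider a parity environment. If $Y$ or $Z$ stops the game, each round stops with probability at least $1/4$, so both players have positional optimal strategies [15]. Otherwise, the first row ensures that $X$ never occurs and that $Y$ and $Z$ almost surely recur. The second column ensures the same, so both are optimal.

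Now let $X$ stop with value $1$, and let $Y$ and $Z$ return with priority $0$ and rewards $2$ and $0$. Playing the second row with probability $p>0$ guarantees exactly $3/4-p/2$. For $p=0$ the guarantee is $1/4$. So no positional strategy is optimal. ∎

### 7.3 Deciding the mean-payoff condition

**Proposition 28.** *For rational data, it is decidable whether an interaction is maximizable up to $0$.*

*Proof.* There are finitely many choices for the set of stopping outcomes. For each choice, treat the numbers $t$ of the environment as real variables. Shapley's equations [15] define the discounted values in the first-order theory of the reals. Their limit $u$, which is the value [14], is therefore definable. So is the existence of a secure mixed row for the $u$-labeling. Conclude by Lemma 10 and Tarski's decision procedure. ∎

## References

1. D. Blackwell, T. S. Ferguson. The Big Match. *Ann. Math. Statist.* 39, 1968.
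2. B. Bordais, P. Bouyer, S. Le Roux. From local to global determinacy in concurrent graph games. FSTTCS 2021.
3. B. Bordais, P. Bouyer, S. Le Roux. Optimal strategies in concurrent reachability games. CSL 2022.
4. B. Bordais, P. Bouyer, S. Le Roux. Playing (almost-)optimally in concurrent Büchi and co-Büchi games. FSTTCS 2022.
5. B. Bordais, P. Bouyer, S. Le Roux. From local to global optimality in concurrent parity games. CSL 2024. Numbering as in arXiv:2311.14373.
6. E. Boros, K. Elbassioni, V. Gurvich, K. Makino. On canonical forms for zero-sum stochastic mean payoff games. *Dyn. Games Appl.* 3, 2013.
7. K. Chatterjee, L. de Alfaro, T. A. Henzinger. The complexity of stochastic Rabin and Streett games. ICALP 2005.
8. J. Flesch, F. Thuijsman, O. J. Vrieze. Stochastic games with additive transitions. *European J. Oper. Res.* 179, 2007.
9. H. Gimbert, E. Kelmendi. Submixing and shift-invariant stochastic games. arXiv:1401.6575.
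10. H. Gimbert, W. Zielonka. Blackwell-optimal strategies in priority mean-payoff games. arXiv:1006.1402.
11. V. Gurvich, A. Karzanov, L. Khachiyan. Cyclic games and an algorithm to find minimax cycle means in directed graphs. *USSR Comput. Math. Math. Phys.* 28, 1988.
12. A. Maitra, W. Sudderth. Finitely additive stochastic games with Borel measurable payoffs. *Int. J. Game Theory* 27, 1998.
13. D. A. Martin. The determinacy of Blackwell games. *J. Symb. Logic* 63, 1998.
14. J.-F. Mertens, A. Neyman. Stochastic games. *Int. J. Game Theory* 10, 1981.
15. L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci. USA* 39, 1953.
16. Y. Velner, K. Chatterjee, L. Doyen, T. A. Henzinger, A. Rabinovich, J.-F. Raskin. The complexity of multi-mean-payoff and multi-energy games. *Inform. Comput.* 241, 2015.
17. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoret. Comput. Sci.* 200, 1998.

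## Appendix A. Two probabilistic lemmas

### A.1 Proof of Lemma 7

Player B plays in epochs. At the start of an epoch he adopts a strategy $\tau$ that guarantees $t$ from the current state.

For a history $\omega$ within the epoch, let $\phi(\omega)$ be the supremum of the expected payoffs that Player A can obtain in the stopped game against the continuation of $\tau$. At an exit, $\phi$ is the exit value. Against any strategy, $\phi$ is a bounded supermartingale that starts at most at $t$.

The epoch ends at the first exit, or earlier with a *reset* as soon as $\phi>t+\varepsilon$.

Consider an epoch that never ends. On this event, the play has the same law as when $\tau$ is followed without resets. The conditional expectations of the payoff are then at most $\phi\le t+\varepsilon$. They converge almost surely to the payoff, by Lévy's theorem. So $g\le t+\varepsilon$ almost surely on this event.

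Let $Y_i$ be the final or limiting value of $\phi$ in epoch $i$, and put $Y_i=t$ if that epoch does not exist. Optional stopping gives $\mathbb E[Y_i\mid\text{earlier epochs}]\le t$. By the strong law for bounded martingale differences, almost surely
$$\sum_{i\le n}(Y_i-t)\le o(n).$$

Suppose that there are infinitely many epochs, and that $m_n$ of the first $n$ end with an exit. Then
$$\sum_{i\le n,\ \text{exit}}(Y_i-t)\ +\ \varepsilon\,(n-m_n)\ \le\ o(n).$$
The $Y_i$ are bounded, so $n=O(m_n)$. Hence there are infinitely many exits, and the sum over exits is at most $o(m_n)$. This is the second alternative of the lemma. ∎

### A.2 Proof of Lemma 18

If only finitely many stages are handed to $\tau$, append further stages. In these, $\tau$ plays at a fixed state against a fixed row, with fresh randomness. This always yields an infinite run of $\Gamma$.

Condition on the first $n-1$ steps of this run, and on the state and row of its $n$-th step. The decision to hand over a stage precedes the choice of actions. So, whether the $n$-th stage is real or appended, its column has the law prescribed by $\tau$, and its target is drawn according to the game form.

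Now consider the opponent who draws the state and row from their conditional law given the preceding steps of this run. The run has the same law as the one produced by $\tau$ against that opponent. It therefore satisfies (B1) and (B2) almost surely. ∎
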